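# Finite-Time Consensus Subject to Unknown Delays and Switching Topologies: An Exact Graph Criterion for Protocols Whose Signals Settle

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies exact finite-time consensus of fully actuated agents over a switching directed network. The links of a given digraph go on and off with some positive dwell time, and their union over every window of known length has a spanning tree. The communication delays are unknown but have a known bound. Protocols are deterministic and must respect a unanimous initial value. A protocol is called *settling* if all transmitted signals eventually become constant, as they do whenever the closed loop comes to rest in finite time.

We prove that a settling consensus protocol exists if and only if the root component of the digraph has no two disjoint cycles, each of which can be entered from the other at two different nodes. Among bidirectional networks whose links can fail one direction at a time, this leaves exactly the trees and the graphs whose only cycle is a triangle. When the criterion fails, finite-time consensus by exchanging only the agents' states is also impossible. Both impossibilities hold with unlimited memory, a spanning tree at every instant, and a known, arbitrarily small delay. When the criterion holds, an explicit protocol that uses the graph, agent identities and a common clock needs only a bounded number of message updates. Finally, a continuous protocol with one signal that need not settle gives finite-time consensus on all these networks.

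## 1 Introduction

Consensus is the basic task in the cooperative control of multi-agent systems. In practice, messages arrive late and links fail, often in one direction only. For asymptotic consensus both effects are well understood. The linear protocol converges if the links that are active in each time window of a fixed length together contain a spanning tree [2], [3]. Bounded communication delays do not change this [4].

Many tasks require exact agreement after a finite time. Fractional-power feedback provides it on fixed digraphs with a spanning tree and on certain switching networks [5], [6], but these results have no delays. The stopping rule of [7] allows delays and gives agreement within a tolerance. Sharifi [1] considered *synchronous* finite-time consensus, $x_i(t)=x_j(t)$, for nonlinear agents with unknown, time-varying and nonuniform delays, and named time-varying topologies as the next problem. The analysis in [1] rests on a finite-time Razumikhin lemma of the kind refuted in [8]. We take the problem and the agent model from [1], but use none of its results.

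The closest results come from distributed computing. When agents must decide irrevocably, message losses can make consensus impossible [9], and the solvable families of graphs are characterized in [10]. Finite-time consensus in the sense of control is weaker, because no agent has to know that agreement has been reached. Its discrete counterpart is *stabilizing consensus*. Charron-Bost and Moran [11] solved that problem on rooted dynamic networks by MinMax algorithms, whose messages keep being updated. Felber and Rincon Galeana [12] showed that it becomes unsolvable if arbitrarily long silences are allowed.

Finite-time control design usually aims at more: the closed loop should come to rest. Its transmitted signals then become constant, and we call such a protocol *settling*. Related notions in other models are silence [13] and quiescence [14]. The results above do not decide whether the joint spanning tree condition permits a settling protocol. We show that the answer depends on the graph of available links, and we determine it for every graph.

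The paper makes three contributions, all for deterministic protocols.

1. We identify an obstruction, a pair of *interlocked cycles*. In its presence no settling protocol achieves consensus, even asymptotically. Nor can finite-time consensus be achieved by transmitting only the agents' states or outputs, as in [1]. A bidirectional ring of four agents already contains the obstruction.
2. We prove that there is no other obstruction to settling. On every remaining graph we construct a settling finite-time protocol for agents that know the graph, their identities, the time, the window length and the delay bound.
3. We show that one extra signal that need not settle removes the obstruction. A continuous, time-invariant realization of the MinMax idea of [11] works on every graph, with no knowledge of the network or the delays.

Section 2 gives the graph lemmas and the model. Section 3 proves the criterion, and Section 4 presents the continuous protocol. Examples and conclusions follow in Sections 5 and 6.

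## 2 Preliminaries

### 2.1 Communication Graph

All digraphs have node set $V=\{1,\dots,N\}$, $N\ge2$, and no self-loops. A link $(j,i)$ carries information from $j$ to $i$, and $j$ is then a *neighbor* of $i$. Paths and cycles are directed. A path may consist of one node, and a cycle may have length two. We identify a cycle with its node set. A link *enters* a set if it starts outside the set and ends inside it.

A *root* is a node with a path to every node. A digraph $G$ is *rooted* if it has a root, that is, a spanning tree. Its set of roots $R(G)$ is then strongly connected, and no link enters it. Every nonempty set that no link enters contains $R(G)$.

Throughout, $H$ is a fixed rooted digraph that lists the available links. We write $H-Q$ for the result of deleting the nodes in $Q$.

### 2.2 Lemmas and Definitions

**Definition 1.** A *cluster* is a nonempty subset of $R(H)$ that induces a strongly connected subgraph of $H$. Single roots are clusters. For disjoint clusters $Q$ and $R$, a node $g\in R$ is an *entry of $R$ from $Q$* if some path in $H$ from $Q$ to $g$ meets $R$ only in $g$. We write
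$$Q\rhd R$$
if $Q$ and $R$ are disjoint and $R$ has at least two entries from $Q$. Two cycles $P,Q\subseteq R(H)$ are *interlocked* if $P\rhd Q$ and $Q\rhd P$.

Cycles with two entries are familiar from the theory of reducible flow graphs [15]. The first step of the next proof is a standard argument of that theory.

**Lemma 2.** *If $H$ has no interlocked cycles, then there is no closed chain of clusters $Q_1\rhd Q_2\rhd\dots\rhd Q_k\rhd Q_1$.*

*Proof.* The case $k=1$ is excluded by disjointness.

*Step 1: $k=2$ is impossible.* We first show that $Q\rhd R$ implies $Q\rhd\Gamma$ for some cycle $\Gamma\subseteq R$. Let $g\ne g'$ be entries of $R$ from $Q$. Let $D$ be the set of nodes $u$ such that every path from $Q$ to $u$ contains $g$. Then $g\in D$ and $g'\notin D$. Hence some link $(u,u')$ inside $R$ has $u\in D$ and $u'\notin D$. This link lies on a cycle $\Gamma\subseteq R$.

A path from $Q$ to $u'$ that avoids $g$ has no node in $D$, so it gives an entry of $\Gamma$ outside $D$. Next take a simple path from $Q$ to $u$. Its portion from $g$ to $u$ lies in $D$, since otherwise $u$ could be reached without visiting $g$. Precede this portion by a path from $Q$ that meets $R$ only in $g$. The resulting walk first meets $\Gamma$ at a node of $D$. Thus $Q\rhd\Gamma$.

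Since $Q$ is strongly connected, we also have $Q'\rhd\Gamma$ for every cluster $Q'\subseteq Q$. A chain $Q_1\rhd Q_2\rhd Q_1$ would therefore give interlocked cycles inside $Q_1$ and $Q_2$.

*Step 2: longer chains are impossible.* Take a shortest closed chain. It has $k\ge3$, and we read indices modulo $k$. Two facts hold for each $l$.

* Every path from $Q_{l+2}$ to $Q_l$ meets $Q_{l+1}$. Otherwise, passing through $Q_l$ would give $Q_{l+2}\rhd Q_{l+1}$, contrary to Step 1. In particular, $Q_l$ and $Q_{l+2}$ are disjoint.
* Some path from $Q_{l+1}$ to $Q_{l+2}$ avoids $Q_l$. Otherwise, the paths from $Q_{l+1}$ to two entries of $Q_{l+2}$ would both meet $Q_l$. Then $Q_l\rhd Q_{l+2}$, which shortens the chain.

Let $W_l$ be the set of nodes reachable from $Q_{l+1}$ in $H-Q_l$. The second fact gives $Q_{l+2}\subseteq W_l$. By the first, every path from $Q_{l+2}$ in $H-Q_{l+1}$ avoids $Q_l$. Hence
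$$W_{l+1}\subseteq W_l\setminus Q_{l+1}\subsetneq W_l$$
for every $l$, which cannot hold around a closed chain. ∎

**Lemma 3** (standard; see, e.g., [16])**.** *Suppose that agents forward all they know for $N^2$ rounds, and that the graph of each round is rooted. Then the initial data of some agent reach all agents.*

*Proof.* Some agent is a root in at least $N$ rounds. In each of these rounds the set of agents that know its data grows, unless it is already $V$. ∎

### 2.3 Model Description

As in [1], the agents are
$$\dot x_i=f_i(x_i)+\varphi_i(x_i)u_i,\qquad x_i,u_i\in\mathbb R^n,\tag{1}$$
where $f_i$ and $\varphi_i$ are known and $\varphi_i$ is invertible. The substitution $u_i=\varphi_i^{-1}(v_i-f_i)$ gives
$$\dot x_i=v_i.\tag{2}$$
At time $t$ the active links form a subgraph $G(t)$ of $H$, and $N_i(t)$ is the set of neighbors of $i$ in $G(t)$. Agent $j$ transmits a signal $y_j$. Agent $i$ receives $y_j(t-\tau_{ij}(t))$ for each $j\in N_i(t)$. Fix $T>0$ and $d>0$.

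**Assumption 4.** The graph $G(t)$ is piecewise constant and right-continuous, with some positive dwell time between switches. For every $t\ge0$, the union of the graphs $G(s)$, $s\in[t,t+T)$, is rooted.

**Assumption 5.** The delays $\tau_{ij}$ are measurable, at most $d$, and bounded below by some positive constant.

The dwell time and the lower bound on the delays are unknown. The lower bound makes every closed loop well defined by the method of steps.

**Definition 6.** The *record* of agent $i$ at time $t$ consists of $x_i(0)$, the sets $N_i(s)$, and the values received from each neighbor, for all $s\le t$. A *protocol* gives $v_i(t)$ and $y_i(t)$ as deterministic functions of $i$, $t$ and this record, with $v_i$ locally integrable. For $t<0$, the signal $y_i(t)$ depends only on $i$, $t$ and $x_i(0)$.

The record determines the agent's own trajectory. Signals may take values in any set, and the rules may depend on $H$, $T$ and $d$. The definition therefore covers well-posed static, dynamic, adaptive, discontinuous and event-triggered controllers. A *run* is the closed-loop evolution for one initial state and one choice of graphs and delays satisfying Assumptions 4 and 5.

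**Definition 7.** A protocol *achieves consensus* if $x_i(t)-x_j(t)\to0$ in every run, and $x_i(t)\to\xi$ whenever all initial states equal $\xi$. It achieves *finite-time consensus* if, in addition, every run has a time $T_c$ such that $x_i(t)=x_j(t)$ for all $i,j$ and all $t\ge T_c$.

A protocol is *settling* if, in every run, all signals $y_i$ are constant from some time on. It is a *state-exchange* protocol if $y_i(t)$ is a fixed function of $x_i(t)$ for $t\ge0$.

The condition on equal initial states excludes the trivial solution in which every agent steers to the origin by itself.

## 3 Settling Consensus Control

**Theorem 8.** *For every rooted digraph $H$, all $T,d>0$ and all $n\ge1$, the following are equivalent under Assumptions 4 and 5.*

1. *Some settling protocol achieves finite-time consensus.*
2. *Some settling protocol achieves consensus.*
3. *$H$ has no interlocked cycles.*

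Clearly 1 implies 2. Theorem 9 shows that 2 implies 3, and Theorem 12 shows that 3 implies 1.

### 3.1 Networks with Interlocked Cycles

The idea is the following. A cycle that is cut off from the network must keep its own value, while a cycle that only listens must adopt the value it hears. If the cycle has two entries, no single member can tell these situations apart from its own links. The members must compare what they see, and we show that they can be forced to do so forever.

**Theorem 9.** *Suppose that $H$ has interlocked cycles, and let $0<\delta\le d$. There are eight rooted subgraphs of $H$ with the following property. Consider only the runs in which all delays equal $\delta$ and the graph switches among these subgraphs at multiples of $\delta$. If a protocol achieves consensus in these runs, then:*

*(a) in one of them, some transmitted signal never becomes constant;*

*(b) if it is a state-exchange protocol, then in one of them the states disagree at arbitrarily large times.*

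*Proof.* Let $P,Q$ be interlocked. Let $p_1,p_2$ be distinct entries of $P$ from $Q$, and let $q_1,q_2$ be distinct entries of $Q$ from $P$. For $a\in\{1,2\}$, choose a path from $Q$ to $p_a$ with no inner node in $P\cup Q$, and let $e_a$ be its last link. In the same way, let $e'_b$ be the last link of a path from $P$ to $q_b$.

Obtain $H_0$ from $H$ by deleting every link that enters $P$ or enters $Q$. The eight graphs are
$$A_b=H_0+e'_b,\qquad B_a=H_0+e_a,\qquad M_{ab}=H_0+e_a+e'_b,\qquad a,b\in\{1,2\}.\tag{3}$$
In $H_0$ every node is reachable from $P\cup Q$. In $A_b$ the cycle $P$ reaches $Q$, and in $B_a$ the cycle $Q$ reaches $P$. So all eight graphs are rooted. We regard them as letters, and say that $A_b$, $M_{ab}$ and $B_a$ have *type* $(a,b)$.

Give the agents of $P$ the initial state $\xi$, and all others the initial state $\xi'\ne\xi$. An infinite word defines a run in which its $r$-th letter is active during the *slot* $[(r-1)\delta,r\delta)$. Everything received in a slot was sent before that slot began. The *outcome* of a run is the class of $x_i(\cdot)$ modulo functions that tend to zero. It does not depend on $i$.

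For a finite word $h$, let $\omega_P(h)$ be the outcome of $hA_1A_1\cdots$, and let $\omega_Q(h)$ be the outcome of $hB_1B_1\cdots$. No link of $A_1$ enters $P$. Hence $\omega_P(h)$ depends only on the records of the agents of $P$ during $h$, and likewise for $Q$.

Call $h$ *split* if $\omega_P(h)\ne\omega_Q(h)$. The empty word is split. Indeed, a cycle that is cut off from the start behaves as it would if all agents shared its initial state, so the two outcomes are $\xi$ and $\xi'$.

*Step 1: a split word has a split extension by a letter of any prescribed type.* This is the bivalence argument of [17], [9], [12], applied to two groups. We have
$$\omega_P(h)=\omega_P(hA_b),\qquad \omega_Q(hA_b)=\omega_Q(hM_{ab}),$$
$$\omega_P(hM_{ab})=\omega_P(hB_a),\qquad \omega_Q(hB_a)=\omega_Q(h).\tag{4}$$
Each equality holds because the agents of the cycle concerned have the same neighbors, and so receive the same signals, in the slot after $h$. If none of $hA_b$, $hM_{ab}$, $hB_a$ were split, then (4) would give $\omega_P(h)=\omega_Q(h)$.

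Let $Z$ be the set of infinite words all of whose prefixes are split. It is nonempty, and compact in the product topology. By Step 1, every prefix $h$ of a word in $Z$ has, for each $(a,b)$, a continuation $\sigma_{ab}\in Z$ that uses only letters of type $(a,b)$ after $h$.

*Step 2: $\sigma_{11}$ and $\sigma_{22}$ produce different signals $y=(y_1,\dots,y_N)$.* Suppose that both produce $y^*$. Assign to each $i\in P$ the run $\sigma_{11}$ if $i\ne p_1$, and the run $\sigma_{22}$ if $i=p_1$. After $h$, agent $i$ has the same neighbors in its assigned run as in $hA_1A_1\cdots$. All these neighbors lie in $P$.

We claim that each $i\in P$ has the same record in $hA_1A_1\cdots$ as in its assigned run. This holds during $h$. If it holds up to the end of some slot, then every $j\in P$ has transmitted $y^*_j$ up to that time. In the next slot each $i\in P$ therefore receives what it receives in its assigned run. The claim follows by induction.

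In particular, $p_2$ has the same trajectory in $hA_1A_1\cdots$ and in $\sigma_{11}$. By the same argument, $q_2$ has the same trajectory in $hB_1B_1\cdots$ and in $\sigma_{11}$. So $\omega_P(h)$ and $\omega_Q(h)$ both equal the outcome of $\sigma_{11}$, although $h$ is split.

*Step 3: proof of (a).* By causality, the words in $Z$ that produce a given $y$ form a closed set. By Step 2, this set has empty interior in $Z$. Baire's theorem shows that the words in $Z$ produce uncountably many different signals $y$. A signal that is constant on $[r\delta,\infty)$ is determined by $r$ and the first $r+1$ letters, so only countably many of them are eventually constant.

*Step 4: proof of (b).* Suppose that every word in $Z$ leads to exact agreement from some time on. For each $r$, the words in $Z$ with agreement on $[r\delta,\infty)$ form a closed set. By Baire's theorem, one of these sets has an interior point. Hence there is a prefix $h$ of a word in $Z$ such that all its continuations in $Z$ have exact agreement at all times after $h$.

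Agent $p_2$ has the same neighbors in $\sigma_{11}$ and $\sigma_{12}$. If the signals of these runs coincide up to the end of a slot, then $x_{p_2}$ is the same in both runs during the next slot. After $h$, agreement then makes all states the same, and hence all signals. By induction, $\sigma_{11}$ and $\sigma_{12}$ produce the same $y$. Using agent $q_1$, so do $\sigma_{12}$ and $\sigma_{22}$. This contradicts Step 2. ∎

**Remark 10 (slow switching).** Under Assumption 4, part (a) also holds with dwell time $T/6$, however small $\delta$ is. Exchange $q_1$ and $q_2$ if necessary, so that $e'_a$ is not the reverse of $e_a$ for $a=1,2$. Order the two links $e_a,e'_a$ so that the receiver of the first is not the sender of the second.

Use only the types $(1,1)$ and $(2,2)$, and play each letter in three phases of length $T/6$. In the first phase $H_0$ is active. In the second and third phases, only the first and the second link, respectively, is active, provided that it belongs to the letter. Every window of length $T$ contains a whole letter, so Assumption 4 holds. Within a letter, neither link affects what the other delivers, so (4) holds. Steps 2 and 3 apply as before, with the induction in time steps of length $\delta$.

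**Remark 11 (role of the delay).** With a spanning tree at every instant and no delay, the protocol $v_i=\sum_{j\in N_i(t)}\operatorname{sig}(x_j-x_i)^{1/2}$ of [5] comes to rest at a consensus in finite time. Here $\operatorname{sig}(s)^{1/2}=\operatorname{sign}(s)|s|^{1/2}$, applied to each coordinate.

To see this, take $n=1$ and allow convex combinations of the vector fields of all rooted graphs. The spread $\max_ix_i-\min_ix_i$ is nonincreasing. Suppose it is constant and positive on an interval. Near a time with the fewest extremal agents, the sets of maximizers and of minimizers are constant. But every rooted graph has a link entering one of these two sets, which moves an extremal agent. This is a contradiction.

By compactness of the solution set, a spread of $1$ falls to at most some $\kappa<1$ in unit time. By scaling, a spread $W$ vanishes within time $\sqrt W/(1-\sqrt\kappa)$. Theorem 9 therefore fails at $\delta=0$.

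### 3.2 A Settling Consensus Algorithm

Now suppose that $H$ has no interlocked cycles. The *height* of a cluster $R$ is the largest $k$ for which there is a chain $Q_1\rhd\dots\rhd Q_k=R$. It is finite by Lemma 2. Let $L\ge1$ be the largest height, and put
$$C_0=0,\qquad C_k=(N^2+N+1)(C_{k-1}+1)\quad(1\le k\le L),\qquad C^*=C_L+1.\tag{5}$$
We use counters with values in $\{0,\dots,C^*\}$. The value $0$ has *level* $0$, the values in $(C_{k-1},C_k]$ have level $k$, and $C^*$ has level $L+1$.

Divide time into rounds of length $T+d$. Each agent holds its signal constant during a round and listens only during the last $T$ time units. Whatever it hears was then sent in the same round. The links heard in round $r$ form a rooted subgraph $G_r$ of $H$. At the end of the round, agent $i$ can compute the set
$$X_i(r)=\{i\}\cup\{v\ne i:\ H-i\text{ has no path from }v\text{ to a neighbor of }i\text{ in }G_r\}.\tag{6}$$

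In every round, each agent forwards the table of labeled initial states that it knows. The algorithm has three stages. Stages 2 and 3 are carried out in parallel for each *candidate* $j\in V$, and we suppress the index $j$.

**Stage 1.** The agents forward their tables for $N^2$ rounds.

**Stage 2.** Agent $i$ sets $b_i=C^*$ if it knows $x_j(0)$, and $b_i=0$ otherwise. The agents then run $\lceil\log_2C^*\rceil$ blocks of the amortized midpoint algorithm [16]. In each block they flood their current values $b_i$ for $N^2$ rounds. Each agent then replaces $b_i$ by the midpoint of the smallest and largest values that it has seen in the block, including its own.

**Stage 3.** Agent $i$ holds and transmits a pair $(c_i,S_i)$ with $S_i\subseteq V$. Initially this pair is $(\lfloor b_i\rfloor,\emptyset)$. At the end of each round $r$, the agent updates it as follows.

1. Among its own pair and those received, let $c$ be the largest counter. Let $S$ be the union of the sets paired with $c$.
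2. If $c\in\{0,C^*\}$, the new pair is $(c,\emptyset)$.
3. Otherwise, add $X_i(r)$ to $S$, and let $k$ be the level of $c$. If $S$ meets every cluster of height at least $k$, the new pair is $(c+1,\emptyset)$. If not, it is $(c,S)$.

Agent $i$ *accepts* a candidate when its counter for that candidate equals $C^*$. Its target $\rho_i$ is $x_j(0)$ for the smallest accepted $j$, or $x_i(0)$ if it has accepted none. The control is
$$v_i=\frac{\rho_i-x_i}{\|\rho_i-x_i\|^{1/2}},\tag{7}$$
with $v_i=0$ when $x_i=\rho_i$.

**Theorem 12.** *Suppose that $H$ has no interlocked cycles and that Assumptions 4 and 5 hold. In every run of the above protocol, all agents reach a common point in finite time and stay there. This point is one of the initial states, and the agents never leave the convex hull of the initial states. The number of changes of the transmitted signals is bounded by a constant that depends only on $H$.*

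*Proof.* The main task is to show that a candidate accepted by one agent is eventually accepted by all.

*Step 1: the start of Stage 3.* By Lemma 3, some candidate is known to everyone after Stage 1. All its counters start at $C^*$, so everyone accepts it.

Now fix any candidate. In a block of Stage 2, Lemma 3 gives a value $b$ that everyone sees. All new values lie between $(\min_i b_i+b)/2$ and $(b+\max_i b_i)/2$, so the spread is at least halved. Hence the initial counters differ by at most one.

An agent that holds a positive value or counter for candidate $j$ knows $x_j(0)$. This is because tables travel with all messages and a zero counter is never incremented. So the targets are well defined.

Every change of a pair increases $(c_i,|S_i|)$ in lexicographic order. Tables only grow, and Stages 1 and 2 have a fixed number of rounds. This gives the bound on the number of changes.

*Step 2: if no agent of $R=R(G_r)$ changes its pair in round $r$, then these agents share one pair $(c,S)$. If $c$ has level $k\le L$, then $R$ has height at least $k+1$.*

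Along each link of $G_r$ inside $R$, the receiver's counter is at least the sender's. Since $R$ is strongly connected in $G_r$, the counters are equal. The same argument with inclusions shows that the sets are equal. The set $R$ is a cluster, so the claim on its height is trivial for $k=0$.

Let $1\le k\le L$. Since no pair changes, $S$ contains $X_g(r)$ for every $g\in R$, and some cluster $Q$ of height at least $k$ is disjoint from $S$. In particular, $Q\cap R=\emptyset$.

Take $v\in Q$ and any $g\in R$. Since $v\notin X_g(r)$, there is a path in $H-g$ from $v$ to a neighbor of $g$ in $G_r$. This neighbor lies in $R$, because no link of $G_r$ enters $R$. The first node of the path in $R$ is an entry from $Q$ other than $g$. As $g$ was arbitrary, there are at least two entries. Thus $Q\rhd R$, and $R$ has height at least $k+1$.

*Step 3: for $1\le k\le L$, whenever some counter exceeds $C_k$, all counters exceed $C_{k-1}$.*

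We use induction on $k$. Suppose that at some time one counter exceeds $C_k$ while another is at most $C_{k-1}$. Counters never decrease, so by Step 1 all initial counters were at most $C_{k-1}+1$. The largest counter grows by at most one per round.

For $C_{k-1}<c\le C_k$, let *pass $c$* be the set of rounds that begin with largest counter $c$. These $C_k-C_{k-1}$ passes are nonempty, disjoint intervals of rounds. At the start of pass $c$, every pair with counter $c$ has an empty set.

Call a round *active* if an agent that begins it with counter at most $C_{k-1}$ changes its pair. By the lexicographic monotonicity and (5), the number of active rounds is at most
$$N(N+1)(C_{k-1}+1)<C_k-C_{k-1}.$$
So some pass $c$ has no active round.

Let $U$ be the set of agents with counter at most $C_{k-1}$ during this pass. It is nonempty and does not change. No link enters $U$ in any round of the pass, since such a link would raise a counter. Therefore the roots of all these rounds lie in $U$. All counters in $U$ have level $k-1$. This is clear for $k=1$, and it follows from the induction hypothesis for $k\ge2$.

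Let $r$ be a round of the pass, and put $Q=R(G_r)$. By Step 2, $Q$ has height at least $k$. In the last round of the pass some agent increments $c$, so its set $S$ meets $Q$. That set is a union of sets $X_g(r')$, where $r'$ belongs to the pass and $g$ ends round $r'$ with counter at least $c$. Hence
$$v\in X_g(r')\quad\text{for some }v\in Q,\ g\notin U\text{ and }r'\text{ in the pass}.\tag{8}$$

Let $v'\in U$ be a root of $G_{r'}$. There is a path from $v$ to $v'$ in $G_r$. It stays in $U$, because no link enters $U$, so it avoids $g$. There is also a simple path from $v'$ to $g$ in $G_{r'}$. Join the two paths and drop the last node. The result is a walk in $H-g$ from $v$ to a neighbor of $g$ in $G_{r'}$. This contradicts (6) and (8).

*Step 4: agreement.* Consider a round $r$ after all pairs have stopped changing, and suppose that some agent has accepted the candidate. By Step 3 with $k=L$, all counters have level at least $L$. By Step 2, the roots of $G_r$ share one counter. Its level cannot be $L$, since no cluster has height $L+1$. So this counter is $C^*$. Counters do not decrease along the links of $G_r$, so all of them equal $C^*$.

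Thus all agents eventually have the same set of accepted candidates, and this set is nonempty by Step 1. Their targets are then equal and constant. Under (7), each agent moves straight toward its target and reaches it in finite time. All targets are initial states, so the agents stay in the convex hull of the initial states. ∎

**Remark 13 (disturbances).** The transmitted signals do not depend on $x_i(t)$ for $t>0$. A disturbance $w_i$ in (2) with $\|w_i\|\le\bar w$ is therefore rejected exactly by adding the term $\bar w(\rho_i-x_i)/\|\rho_i-x_i\|$ to (7), with solutions in the sense of Filippov.

## 4 Finite-Time Consensus with a Persistent Signal

If the transmitted signals need not settle, no condition on $H$ is required beyond being rooted. We follow the idea of [11]: each agent computes a running minimum, and the network repeatedly recomputes the maximum of these minima.

Let $\chi\ge0$ be continuous and $3$-periodic, equal to $1$ on $[1/6,1/2]$ and to $0$ on $[2/3,3]$. Write $[s]_+=\max(s,0)$. Agent $i$ transmits $y_i=(m_i,z_i)$ and applies, coordinate by coordinate,
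$$
\begin{aligned}
\dot\theta_i&=e^{-\theta_i},\\
\dot m_i&=-\sum_{j\in N_i(t)}\big[m_i-m_j(t-\tau_{ij}(t))\big]_+^{1/2},\\
\dot z_i&=\chi(\theta_i)\operatorname{sig}(m_i-z_i)^{1/2}+\chi(\theta_i-1)\sum_{j\in N_i(t)}\big[z_j(t-\tau_{ij}(t))-z_i\big]_+^{1/2},\\
v_i&=\chi(\theta_i-2)\operatorname{sig}(z_i-x_i)^{1/2}.
\end{aligned}\tag{9}
$$
Here $m_i(t)=z_i(t)=x_i(0)$ for $t\le0$, and $\theta_i(0)$ is arbitrary. The protocol is time-invariant and the same for all agents. It uses none of $H$, $N$, $T$ and $d$.

**Theorem 14.** *For every rooted $H$, under Assumptions 4 and 5, protocol (9) achieves finite-time consensus on a constant value.*

*Proof.* It suffices to take $n=1$. Each agent's equations form a cascade in which every right-hand side is nonincreasing in its own variable, so forward solutions are unique. The variables $m_i,z_i,x_i$ stay in the interval spanned by the initial states. Let $W$ be the length of this interval.

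Let $G_\infty$ consist of the links that are active at arbitrarily large times. After some time $t_0$ no other link is active, so $G_\infty$ is rooted. By the dwell time, each of its links is active for an infinite total time.

Let $\mu_i$ be the minimum of $m_j(t_0)$ over all $j$ with a path to $i$ in $G_\infty$. Each $m_i$ is nonincreasing, and $\mu_j\ge\mu_i$ for every link $(j,i)$ of $G_\infty$. The method of steps then gives $m_i(t)\ge\mu_i$ for all $t$.

Take a path to $i$ from a node that attains this minimum. All its nodes have the same value of $\mu$, and the first one is already at that value. Once a node of the path transmits that value, the next one reaches it after their link has delivered it for a total time of at most $2\sqrt W$. So $m_i=\mu_i$ for all $i$ after a finite time. Every root of $G_\infty$ has $\mu_i=\mu^*:=\max_j\mu_j$.

We have $\theta_i(t)-\log t\to0$. Put
$$I_k=[e^{k+1/5},e^{k+2/5}]\subset J_k=[e^{k-1/6},e^{k+5/6}].$$
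For large $k$, every agent's gain $\chi(\theta_i-k)$ equals $1$ on $I_k$, and its other two gains vanish on $J_k$. The intervals $J_k$ cover all large times. We follow three consecutive intervals, with $k$ large.

During $I_{3k}$, each $z_i$ reaches $\mu_i$. It stays there for the rest of $J_{3k}$, which lasts longer than $d$.

During $J_{3k+1}$, each $z_i$ is therefore nondecreasing and at most $\mu^*$. The set $Y=\{i:z_i=\mu^*\}$ contains $R(G_\infty)$, and hence the roots of the union graph of every window. As long as $Y\ne V$ does not change, each window of length $T$ activates a link leaving $Y$. Each activation lasts at least the dwell time. Within $I_{3k+1}$, an agent joins $Y$ once it has received $\mu^*$ for a total time $2\sqrt W$. Thus $Y$ grows within a time independent of $k$, and $Y=V$ before $I_{3k+1}$ ends.

During $J_{3k+2}$, every $z_i$ equals $\mu^*$, and every $x_i$ reaches $\mu^*$. Afterwards $x_i$ could move only in later intervals $J_{3k'+2}$, where again $z_i=\mu^*$. So it stays at $\mu^*$. ∎

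If $\mu_i<\mu^*$, the signal $z_i$ moves between these two values forever, although all physical states are at rest. By Theorem 9, some such activity is unavoidable on every graph with interlocked cycles.

## 5 Examples

Call $H$ *bidirectional* if it comes from a connected undirected graph by replacing each edge with two opposite links. The two links may fail separately.

**Corollary 15.** *Under Assumptions 4 and 5, a bidirectional network admits a settling consensus protocol if and only if its undirected graph is a tree or has a triangle as its only cycle.*

*Proof.* Each edge is a directed cycle of length two. If the undirected graph has a cycle of length at least four, then two disjoint edges of that cycle are interlocked.

Suppose instead that all undirected cycles are triangles and that there are at least two. Two triangles then share at most one node. Join them by a shortest path, possibly a single node. In each triangle take the edge opposite to the end of this path. These two edges are interlocked.

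Conversely, let $Q\rhd R$. Two entries of $R$ are joined by a path inside $R$ and by a path whose inner nodes lie outside $R$. So $R$ contains an edge of an undirected cycle. A tree has no such edge, and two disjoint sets cannot both contain an edge of a single triangle. Theorem 8 completes the proof. ∎

The simulations of [1] use four robots on a directed ring. This graph has only one cycle, so Theorem 12 applies. Its clusters are the single nodes and the whole ring, which gives $L=1$ and $C^*=22$. Rule (6) gives $X_i(r)=\{i\}$ if agent $i$ hears its predecessor, and $X_i(r)=V$ otherwise.

On the bidirectional ring of the same four robots, the cycles $\{1,2\}$ and $\{3,4\}$ are interlocked. If the active graph always has a spanning tree and there is no delay, the fractional-power protocol succeeds by Remark 11. With any positive delay, no state-exchange protocol achieves finite-time consensus for all such switching, whatever memory it uses. Protocol (9) does.

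## 6 Conclusions

For deterministic protocols under bounded delays and the joint spanning tree condition, consensus with signals that settle is possible exactly when the network has no interlocked cycles. This condition fails on every bidirectional network other than the trees and the graphs whose only cycle is a triangle. Where it fails, the extension to switching topologies proposed in [1] cannot be achieved by any protocol that respects unanimous values and exchanges only states, or whose closed loop comes to rest. It can always be achieved with an auxiliary signal that keeps moving.

The protocol of Theorem 12 proves existence, and its constants have not been optimized. We have not determined which graphs without interlocked cycles admit a state-exchange protocol. The criterion for settling protocols that are randomized, or that do not know the window length, also remains open.
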